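# Two-Person Team Decision Problems with Unequal Action Sets and Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the static team decision problem with two decision makers, nonnegative payoffs, and action sets of sizes $2\le m\le n$. Cogill and Lall showed how to compute policies within a factor $1/m$ of optimal. We give a randomized polynomial-time algorithm whose expected value is within a factor
$$\frac1m+c_0\sqrt{\frac{\ln m\,\ln n}{mn}}$$
of optimal, where $c_0>0$ is an absolute constant. Assuming the Unique Games Conjecture, this cannot be improved except in the value of $c_0$. As $m\to\infty$, the gain over $1/m$ in our two bounds agrees to a factor $1+o(1)$, uniformly in $n\ge m$. The algorithm rounds a semidefinite relaxation.

## 1 Introduction

In a team decision problem, each decision maker acts on a private observation, and all of them receive one common payoff. Optimal policies are NP-hard to compute even for two decision makers [16]. For nonnegative payoffs and action sets of sizes $m\le n$, Cogill and Lall [3, Theorem 2] compute policies that achieve at least $1/m$ times the optimal value.

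Here we determine how much better one can do, as a function of both sizes. The answer is expressed through
$$\tau=2\sqrt{\frac{m\ln m\,\ln n}{n}},\qquad \psi(\tau)=\begin{cases}e^{\tau}&\tau\le 1\\ e\tau&\tau\ge1,\end{cases}\tag{1}$$
which satisfy $\tau\le\psi(\tau)-1\le e\tau$.

Theorem 1 gives a randomized algorithm with ratio $(1+c_1\tau)/m$ for all $2\le m\le n$, where $c_1>0$ is absolute. As $m\to\infty$, the term $c_1\tau$ improves to $(1-o(1))(\psi(\tau)-1)$. Theorem 2 shows that, under the Unique Games Conjecture (UGC), every ratio above $\psi(\tau)/m$ is NP-hard to achieve. So, under that conjecture, the ratio $1/m$ can be improved by an unbounded factor exactly when $\tau$ is unbounded, and the transition occurs at $n$ of order $m\ln^2m$.

## 2 Previous work

The relevant literature concerns either algorithms or hardness. Most of it treats the problem as a maximum constraint satisfaction problem (CSP) with a single alphabet size.

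For $m=n$, linear programming gives the ratio $1/n$ [15], and Håstad [5] showed that semidefinite programming always beats a random assignment. The work closest to ours is that of Kindler, Kolla and Trevisan [8], who obtained the ratio $\Omega(\ln n/n)$. Related results for more than two variables per constraint appear in [10] and, for Boolean alphabets, in [1, 9]. Padding the smaller action set and combining [3] with [8] gives $\max\{1/m,\ \Omega(\ln n/n)\}$, which is the best earlier guarantee we know for unequal sizes. Ours is larger by an unbounded factor when $m\ll n\ll m\ln^2m$. It also exceeds $1/m$ for every larger $n$.

Under the UGC [6], Khot, Kindler, Mossel and O'Donnell [7] give an $O(\ln n/n)$ upper bound for $m=n$. Raghavendra [14] shows under the same conjecture that semidefinite programming attains the optimal ratio of every fixed CSP, but his theorem does not give the value of that ratio. A proof of the UGC has recently been announced [13]. We keep the conjecture as an explicit hypothesis.

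We borrow several tools. Gaussian shortlists come from [2, 8], square-root weighting of actions from [8], and selection by the largest Gaussian score from [4]. The hardness proof follows the scheme of [7] and uses a theorem of Mossel [11]. The main new ingredient is a rounding whose analysis loses no constant factor against $1/m$, so that gains as small as $\tau/m$ survive.

## 3 Motivating example

Suppose that one sensor either raises an alarm or stays silent, while another reports one of $n$ fault types. Here $m=2$, and the guarantee of [3] is $1/2$. Our guarantee is $1/2+\Omega(\sqrt{\ln n/n})$.

The linear relaxation of [3], which optimizes over joint action distributions with consistent marginals, cannot certify any such gain. To see this, give each decision maker $k$ observations. Pay $k^{-2}$ when the actions $a,b$ lie in $\mathbb Z_m$ and $a-b=s(y_1,y_2)$, where the shifts $s$ are independent and uniform. The linear relaxation has value 1. By Hoeffding's inequality and a union bound, some choice of shifts has optimal value at most $1/m+2\sqrt{\ln m/k}$.

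The following heuristic explains the form of $\tau$. Suppose that in a relaxed solution both actions are uniform and $b$ determines $a$. The indicators of a matching pair then have correlation about $\sqrt{m/n}$. Attach Gaussian scores with this correlation to the actions, and let each decision maker choose the largest score. The winning scores are near $\sqrt{2\ln m}$ and $\sqrt{2\ln n}$, so for small $\tau$ the pair becomes about $e^\tau$ times more likely than under independent play. The difficulty is to retain this gain for arbitrary marginals.

## 4 Main results

### 4.1 Formulation

TEAM DECISION PROBLEM: *The input consists of finite sets $Y_1,Y_2,U_1,U_2$, with $|U_1|=m$, $|U_2|=n$ and $2\le m\le n$, and a table $c:Y_1\times Y_2\times U_1\times U_2\to\mathbb R_+$. The task is to choose $\gamma_i:Y_i\to U_i$ so as to maximize*
$$J(\gamma_1,\gamma_2)=\sum_{y_1,y_2}c(y_1,y_2,\gamma_1(y_1),\gamma_2(y_2)).$$

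Write $J^*$ for the optimal value. Our algorithms draw all their randomness in advance and output deterministic policies. An algorithm has *ratio* $\alpha$ if $\mathbf E J\ge\alpha J^*$ on every instance.

As is customary, we treat semidefinite programming and Gaussian sampling as exact. Since $\tau\ge n^{-1/2}$, sufficiently small inverse-polynomial numerical errors are absorbed in our constants.

### 4.2 A semidefinite relaxation

Consider the following program in vectors $v_0$, $v_{y_1a}$ and $w_{y_2b}$:
$$\begin{array}{ll}\text{maximize:}&\sum c(y_1,y_2,a,b)\,\langle v_{y_1a},w_{y_2b}\rangle\\ \text{subject to:}&\|v_0\|=1,\quad \sum_a v_{y_1a}=\sum_b w_{y_2b}=v_0\\ &\langle v_{y_1a},v_{y_1a'}\rangle=\langle w_{y_2b},w_{y_2b'}\rangle=0\quad(a\ne a',\ b\ne b')\\ &\langle v_{y_1a},w_{y_2b}\rangle\ge0.\end{array}\tag{2}$$
Assigning $v_0$ to the chosen actions and $0$ to the others shows that its value is at least $J^*$.

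From now on we suppress the observations and write
$$p_a=\|v_a\|^2,\qquad q_b=\|w_b\|^2,\qquad z_{ab}=\langle v_a,w_b\rangle .$$
Then $z$ is a probability distribution with marginals $p$ and $q$. Let $P_{ab}$ be the probability that a rounding chooses $a$ at $y_1$ and $b$ at $y_2$. Since $c\ge0$, the rounding has ratio $\alpha$ if
$$P_{ab}\ge\alpha z_{ab}\quad\text{for all }y_1,y_2,a,b.\tag{3}$$

Our first step removes actions of large probability.

**Lemma 1.** *Let $\kappa>0$. At each $y_2$, the actions can be replaced by $N\le n(1+1/\kappa)$ copies, preserving the constraints of (2), so that $0<q_b\le\kappa/n$ for every copy, with equality for all but at most $n$ copies. If (3) holds for the copies, it holds for the original actions. The same statement holds for the first decision maker, with $m$ in place of $n$.*

**Proof:** Discard the actions with $q_b=0$. Cut every other $q_b$ into pieces of size $\kappa/n$ and at most one smaller positive piece. Write the pieces as $f_jq_b$, where $\sum_jf_j=1$. Take orthonormal vectors $e_j$ orthogonal to all existing vectors, and set
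$$w_{b,j}=f_jw_b+\sqrt{q_b}\Big(\sqrt{f_j}\,e_j-f_j\sum_i\sqrt{f_i}\,e_i\Big).$$
These vectors are mutually orthogonal, sum to $w_b$, and have squared norms $f_jq_b$. Also $\langle v_a,w_{b,j}\rangle=f_jz_{ab}$. Playing $b$ whenever one of its copies is chosen, and summing (3) over the copies, proves the claim. ■

Next we define a selection rule. Let $Z$ be a standard Gaussian. For $k\ge2$, define $t_k>0$, $\varphi_k$ and $\nu_k$ by
$$\mathbf{Prob}\{Z>t_k\}=\frac{\ln^2k}{2k},\qquad \varphi_k(x)=\frac{2k}{\ln^2k}\mathbf 1\{x>t_k\},\qquad \nu_k=\mathbf E[Z\varphi_k(Z)].$$
Thus $\mathbf E\varphi_k(Z)=1$ and $\varphi_k\le5k$. Let $\mu_k$ be the expected maximum of $k$ independent standard Gaussians. By the usual tail estimates, $t_k$, $\nu_k$ and $\mu_k$ are positive and asymptotic to $\sqrt{2\ln k}$.

Fix $\theta\in(0,1)$. The rule $\mathrm{Select}_k(\omega,Z)$ takes weights $\omega_b\in[0,\kappa/k]$ with $\sum_b\omega_b\le1$, and independent standard Gaussian scores $Z_b$. Put $W=\sum_b\omega_b\varphi_k(Z_b)$.

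- If $\theta W\le1$, it returns $b$ with probability $\theta\omega_b\varphi_k(Z_b)$. With the remaining probability $1-\theta W$, it returns a sample from the decision maker's own marginal, $p$ or $q$.
- If $\theta W>1$, which we call *overflow*, it returns a sample from that marginal.

The terms of $W$ are independent and lie in $[0,2\kappa/\ln^2k]$, and $\mathbf EW\le1$. Overflow implies $W>1+(1-\theta)$. By the Chernoff bound, its probability is at most
$$\delta_k=\exp\Big(-\frac{(1-\theta)^2\ln^2k}{6\kappa}\Big).\tag{4}$$
For fixed $\kappa$ and $\theta$, this decays faster than any power of $k$.

Finally, we need a standard consequence of hypercontractivity. Let $h_j=\mathrm{He}_j/\sqrt{j!}$ be the orthonormal Hermite polynomials. They satisfy $\|h_j\|_s\le(s-1)^{j/2}$ for $s\ge2$ [12, Chapters 9 and 11].

**Lemma 2.** *Let $X\in\mathbb R^m$ and $Z\in\mathbb R$ be jointly Gaussian, each standard, and let $r=\mathbf E[XZ]$. Let $F(X)\in[0,M_1]$ and $\varphi(Z)\in[0,M_2]$ both have mean 1. If $B=\|r\|\sqrt{(1+\ln M_1)(1+\ln M_2)}\le1/2$, then*
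$$\big|\mathbf E[F(X)\varphi(Z)]-1-\mathbf E[Z\varphi(Z)]\,\mathbf E[\langle r,X\rangle F(X)]\big|\le15B^2 .$$

**Proof:** The case $r=0$ is immediate. Otherwise put $V=\langle r,X\rangle/\|r\|$. Since $\mathbf E[h_j(Z)\mid X]=\|r\|^jh_j(V)$,
$$\mathbf E[F(X)\varphi(Z)]=\sum_{j\ge0}\|r\|^j\,\mathbf E[\varphi(Z)h_j(Z)]\,\mathbf E[F(X)h_j(V)].$$
The terms $j=0,1$ are those subtracted in the statement. Hölder's inequality with $s=2+\ln M_1$ gives
$$|\mathbf E[F(X)h_j(V)]|\le M_1^{1/s}(s-1)^{j/2}\le e(1+\ln M_1)^{j/2},$$
and similarly for $\varphi$. The remaining terms therefore total at most $e^2\sum_{j\ge2}B^j\le15B^2$ in absolute value. ■

### 4.3 Rounding when $\tau$ is small

The first algorithm has parameters $\kappa,\eta>0$ and $\theta\in(0,1)$. Put
$$\Lambda=\sqrt{\kappa/\eta},\qquad \Lambda_0=\frac1{\sqrt{(1+\eta)(1+1/\kappa)}}\le\Lambda,\qquad \sigma=\mu_m\nu_n\sqrt{m/n},\qquad\lambda=2\theta\Lambda\sigma .$$
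The quotient $\sigma/\tau$ lies between two positive absolute constants. It tends to 1 as $m\to\infty$, uniformly in $n\ge m$.

Apply Lemma 1 to the second decision maker only. For $x\in\mathbb R^m$ let
$$(Dx)_a=x_a-\frac1{m-1}\sum_{a'\ne a}x_{a'},$$
so that $\sum_a(Dx)_a=0$. With products of vectors taken entrywise, define
$$A_a=(mp_a+\eta)^{-1/2},\qquad H_b=\sqrt{nq_b},\qquad \ell_a=\sqrt\kappa\,(D(Ap))_a,$$
$$d_a=\ell_a+\frac{\Lambda_0}2\Big(\frac{mp_a+\eta}{1+\eta}-1\Big),\qquad d'_b=\frac{\Lambda_0}2\Big(\frac1{Nq_b}-1\Big).$$
We have $A_a\le\eta^{-1/2}$ and $H_b\le\sqrt\kappa$. Hence $A_aH_b\le\Lambda$ and $\ell_a\ge-\Lambda$. It follows that $d_a,d'_b\ge-2\Lambda$, while $\sum_ad_a=\sum_bq_bd'_b=0$. Note that $d_a$ depends only on $y_1$, and $d'_b$ only on $y_2$.

**Algorithm 1.** Solve (2) and split the actions as above. Choose one of three modes, common to all observations, with probabilities proportional to $1,\lambda,\lambda$.

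1. Draw a common standard Gaussian vector $g$ and independent standard Gaussians $\xi_a$. Set
$$X_a=A_a\big(\sqrt m\langle g,v_a\rangle+\sqrt\eta\,\xi_a\big),\qquad Z_b=\langle g,w_b\rangle/\sqrt{q_b}.$$
The first decision maker plays $\arg\max_aX_a$. The second plays $\mathrm{Select}_n(q,Z)$.
2. The first plays $a$ with probability $(1+d_a/(2\Lambda))/m$. The second independently samples from $q$.
3. The first plays uniformly. The second independently plays $b$ with probability $q_b(1+d'_b/(2\Lambda))$.

Mode 1 creates the gain, and the other two modes distribute it evenly among the actions.

**Lemma 3.** *There is an absolute constant $C$ with the following property. If $C\Lambda\tau\le1$ and*
$$\Delta:=\frac{\theta\sigma\big(\Lambda_0-\frac{\kappa\Lambda}{m-1}\big)-C\Lambda^2\tau^2-6n^2\delta_n}{1+2\lambda}\ \ge0,$$
*then Algorithm 1 has ratio $(1+\Delta)/m$.*

**Proof:** Write $\pi_{ab}=z_{ab}/q_b$, so that $\sum_a\pi_{ab}=1$. Consider mode 1, and let $P^1_{ab}$ be the probability of $(a,b)$ in that mode. By orthogonality, $X$ and $Z$ are each standard Gaussian vectors. Let $F_a$ be $m$ times the indicator that $X_a$ is the largest score, and put
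$$G_{ab}=\mathbf E[F_a\varphi_n(Z_b)]-1 .$$

Without overflow, the conditional probability of selecting $b$ is exactly $q_b(1+\theta\varphi_n(Z_b)-\theta W)$. This expression never exceeds $6nq_b$. Therefore
$$\frac{mP^1_{ab}}{q_b}\ge1+\theta\Big(G_{ab}-\sum_{b'}q_{b'}G_{ab'}\Big)-6n^2\delta_n.\tag{5}$$

Define $x^b\in\mathbb R^m$ by $x^b_a=A_aH_b\pi_{ab}$. Then $\mathbf E[XZ_b]=\sqrt{m/n}\,x^b$, and this vector has norm at most $\Lambda\sqrt{m/n}$. By symmetry, $\mathbf E[F_aX_a]=\mu_m$ and $\mathbf E[F_aX_{a'}]=-\mu_m/(m-1)$ for $a'\ne a$. Apply Lemma 2 with $M_1=m$ and $M_2=5n$. Here $B=O(\Lambda\tau)$, so $B\le1/2$ if $C$ is large enough. We obtain, with an absolute implied constant,
$$G_{ab}=\sigma(Dx^b)_a+O(\Lambda^2\tau^2).\tag{6}$$

We now bound the two terms that enter (5). First, since every product $A_{a'}H_b$ is at most $\Lambda$,
$$(Dx^b)_a\ge A_aH_b\pi_{ab}-\Lambda(1-\pi_{ab})\ge A_aH_b-2\Lambda(1-\pi_{ab}).\tag{7}$$

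Second, put $s_a=\sum_bz_{ab}(\sqrt\kappa-H_b)\ge0$. By Lemma 1, the copies with $H_b<\sqrt\kappa$ have total probability at most $\kappa$. Thus $\sum_as_a\le\kappa^{3/2}$. Since $\sum_bq_bx^b_a=\sqrt\kappa A_ap_a-A_as_a$,
$$\sum_{b'}q_{b'}(Dx^{b'})_a=\ell_a-(D(As))_a\le\ell_a+\frac{\kappa\Lambda}{m-1}.\tag{8}$$

It remains to separate the product $A_aH_b$. Put $\bar A=A_a\sqrt{1+\eta}$ and $\bar H=\sqrt{Nq_b}$. Because $N\le n(1+1/\kappa)$, we have $A_aH_b\ge\Lambda_0\bar A\bar H$. The inequalities $u\ge1+\ln u$ and $\ln u\ge(1-u^{-2})/2$ give
$$\bar A\bar H\ge1-\tfrac12(\bar A^{-2}-1)-\tfrac12(\bar H^{-2}-1).$$
Consequently
$$A_aH_b-\ell_a\ge\Lambda_0-d_a-d'_b.\tag{9}$$

Combining (5)–(9) yields
$$\frac{mP^1_{ab}}{q_b}\ge1+(1+2\lambda)\Delta-\theta\sigma(d_a+d'_b)-\lambda(1-\pi_{ab}).$$
Modes 2 and 3, each weighted by $\lambda$, contribute $\lambda+\theta\sigma d_a$ and $\lambda+\theta\sigma d'_b$ to this quantity. The terms in $d_a$ and $d'_b$ cancel. Dividing by $1+2\lambda$, we find
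$$\frac{mP_{ab}}{q_b}\ge1+\Delta-\frac{\lambda}{1+2\lambda}(1-\pi_{ab})\ge\pi_{ab}+\Delta\ge(1+\Delta)\pi_{ab}.$$
This is (3) with $\alpha=(1+\Delta)/m$. ■

### 4.4 Rounding when $\tau$ is bounded away from zero

The second algorithm has parameters $\kappa\ge1$ and $\theta\in(0,1)$. Put $\tilde\tau=t_m^2\sqrt{m/n}$ and $\beta=\min\{1,\tilde\tau\}$.

**Algorithm 2.**

1. Solve (2), and apply Lemma 1 to both decision makers.
2. Set
$$\omega_a=\frac{(mp_a)^{\beta/2}}{m(1+1/\kappa)},\qquad\omega'_b=\frac{(nq_b)^{1-\beta/2}}{n(1+1/\kappa)}.$$
3. Draw a common standard Gaussian vector $g$. Set $X_a=\langle g,v_a\rangle/\sqrt{p_a}$ and $Z_b=\langle g,w_b\rangle/\sqrt{q_b}$.
4. Play $\mathrm{Select}_m(\omega,X)$ and $\mathrm{Select}_m(\omega',Z)$, independently given $g$.

All the weights are at most $\kappa/m$. Each family sums to at most 1, by the bound on the number of copies and the inequality $x^s\le1-s+sx$ for $s\in[0,1]$. So the selection rule applies.

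**Lemma 4.** *For every $\tau_0>0$ and $\varepsilon\in(0,1)$ there are $\kappa$, $\theta$ and $m_0$ such that Algorithm 2 has ratio $(1-\varepsilon)\psi(\tau)/m$ whenever $n\ge m\ge m_0$ and $\tau\ge\tau_0$.*

**Proof:** Fix $\kappa$ and $\theta$ with $\theta^2(1+1/\kappa)^{-2}>1-\varepsilon$. Below, $o(1)$ refers to $m\to\infty$ and is uniform in all other variables.

The condition $\tau\ge\tau_0$ gives $n/\ln n\le4m\ln m/\tau_0^2$. Hence $\ln n\sim\ln m$ and $\tilde\tau\sim\tau$. In particular, $\psi(\tilde\tau)\sim\psi(\tau)$, and eventually $\beta\ge\beta_0:=\min\{1,\tau_0/2\}$.

The correlation of $X_a$ and $Z_b$ is $\rho=z_{ab}/\sqrt{p_aq_b}\in[0,1]$. With $\hat\varphi_j=\mathbf E[\varphi_m(Z)h_j(Z)]$,
$$\Psi:=\mathbf E[\varphi_m(X_a)\varphi_m(Z_b)]=\sum_{j\ge0}\hat\varphi_j^2\rho^j\ge1 .$$
Discarding the two overflow events and using (4), we get
$$P_{ab}\ge\theta^2\omega_a\omega'_b\big(\Psi-50m^2\delta_m\big)\ge(1-o(1))\,\theta^2\omega_a\omega'_b\Psi.\tag{10}$$

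Put $s=\rho t_m^2$. We claim that
$$\Psi\ge(1-o(1))(es/\beta)^\beta.\tag{11}$$
Integration by parts gives $\hat\varphi_j=\nu_m\mathrm{He}_{j-1}(t_m)/\sqrt{j!}$ for $j\ge1$. Thus $\hat\varphi_j^2\sim t_m^{2j}/j!$ for each fixed $j$. There are two cases.

- Suppose $s\le2e/\beta_0$. The terms of $\Psi$ are nonnegative, and the exponential series converges uniformly on this interval. Hence $\Psi\ge(1-o(1))e^s$, and $e^s=(e^{s/\beta})^\beta\ge(es/\beta)^\beta$.
- Suppose $s>2e/\beta_0$. The term $j=2$ gives $\Psi\ge(1-o(1))s^2/2$, and $s^2/2\ge es/\beta\ge(es/\beta)^\beta$.

This proves (11).

Now write $x=mp_a$, $y=nq_b$ and $\zeta=nz_{ab}$. Then $\zeta\le y$ and $s=\tilde\tau\zeta/\sqrt{xy}$. Since $(e\tilde\tau/\beta)^\beta=\psi(\tilde\tau)$,
$$x^{\beta/2}y^{1-\beta/2}(es/\beta)^\beta=\psi(\tilde\tau)\,\zeta^\beta y^{1-\beta}\ge\psi(\tilde\tau)\,\zeta .$$
Substituting in (10) and (11) gives
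$$P_{ab}\ge(1-o(1))\frac{\theta^2}{(1+1/\kappa)^2}\,\frac{\psi(\tau)}m\,z_{ab},$$
which implies (3) with the stated ratio for large $m$. ■

### 4.5 Guaranteed suboptimality bounds

Together, the two algorithms cover all pairs $(m,n)$.

**Theorem 1.** *Consider TEAM DECISION PROBLEM, with $\tau$ and $\psi$ as in (1).*

*(a) There are an absolute constant $c_1>0$ and a randomized polynomial-time algorithm such that, for all $2\le m\le n$,*
$$\mathbf EJ\ge\frac{1+c_1\tau}{m}\,J^*.$$

*(b) For every $\varepsilon\in(0,1)$ there are an $m_0$ and a randomized polynomial-time algorithm such that, for all $n\ge m\ge m_0$,*
$$\mathbf EJ\ge\frac{1+(1-\varepsilon)(\psi(\tau)-1)}{m}\,J^*.$$

**Proof:** We begin with (b). Put $\varepsilon'=\varepsilon/4$, and use Algorithm 1 with $\eta=\varepsilon'$, $\kappa=1/\varepsilon'$ and $\theta=1-\varepsilon'$. Then $\Lambda=1/\varepsilon'$ and $\theta\Lambda_0\ge1-2\varepsilon'$.

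As $m\to\infty$, uniformly in $n\ge m$, we have $\sigma/\tau\to1$ and $\kappa\Lambda/(m-1)\to0$. We also have $n^2\delta_n/\tau\to0$, because $\tau\ge n^{-1/2}$. Both $\lambda$ and $C\Lambda^2\tau$ tend to zero with $\tau$. Hence there is a $\tau_0\in(0,\varepsilon']$ such that, for $\tau\le\tau_0$ and all large $m$, Lemma 3 applies with $\Delta\ge(1-3\varepsilon')\tau$. In this range $\psi(\tau)-1\le(1+\varepsilon')\tau$, so $\Delta\ge(1-\varepsilon)(\psi(\tau)-1)$.

For $\tau\ge\tau_0$ we have $\psi(\tau)\le(1+1/\tau_0)(\psi(\tau)-1)$. Lemma 4, with error parameter $\varepsilon\tau_0/(1+\tau_0)$, then gives the required ratio. This proves (b).

For (a), apply (b) with $\varepsilon=1/2$ and recall that $\psi(\tau)-1\ge\tau$. This settles all $m\ge m_0$, where $m_0$ is now an absolute constant.

If $m<m_0$, then $\tau\le T:=2\sqrt{m_0\ln m_0}$. Use Algorithm 1 with $\eta=1$, $\theta=1/2$ and a small $\kappa\le1/4$. Then $\Lambda=\sqrt\kappa$ and
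$$\Lambda_0-\frac{\kappa\Lambda}{m-1}\ge\frac{\sqrt\kappa}4 .$$
For small enough $\kappa$ we have $C\Lambda T\le1$, and $\delta_n=n^{-\ln n/(24\kappa)}\le\kappa n^{-3}$ for all $n\ge2$. The numerator of $\Delta$ is then at least
$$\frac{\sqrt\kappa}{8}\,\sigma-(CT+6)\kappa\tau .$$
Since $\sigma/\tau$ is bounded below, a sufficiently small absolute $\kappa$ makes this at least a positive constant times $\tau$. The denominator of $\Delta$ is bounded because $\tau\le T$. Lemma 3 now gives (a).

In every case $\kappa$ is a constant, so splitting increases the number of actions by only a constant factor. The running time is therefore polynomial. ■

### 4.6 A matching hardness bound

A *unique game* is a bipartite graph with a permutation $\pi_{ij}$ of $[R]$ on each edge $(i,j)$. A labeling $L$ of the vertices satisfies the edge if $L(j)=\pi_{ij}(L(i))$. The UGC [6] asserts that for every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish two cases: some labeling satisfies a $1-\delta$ fraction of the edges, or no labeling satisfies more than a $\delta$ fraction.

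For a function on a product space, let $\mathrm{Inf}_l$ denote its expected variance in coordinate $l$ given the other coordinates. We use the following fact.

**Fact.** *Let $Q$ be a distribution of full support on $U_1\times U_2$ with maximal correlation $\rho\in(0,1)$. Let $h,h'>0$ satisfy $hh'=\rho^2$. For every $\epsilon>0$ there is a $\xi>0$, independent of $R$, with the following property. If $F:U_1^R\to[0,1]$ and $G:U_2^R\to[0,1]$ have all influences at most $\xi$, then*
$$\mathbf E_{Q^{\otimes R}}[FG]\le(\mathbf EF)^{1/(1+h)}(\mathbf EG)^{1/(1+h')}+\epsilon .$$

Indeed, Mossel [11, Theorem 1.14] bounds the left side, up to $\epsilon$, by the probability that two $\rho$-correlated standard Gaussians fall in half-lines of measures $\mathbf EF$ and $\mathbf EG$. Two-function Gaussian hypercontractivity [12, Chapter 11] bounds that probability by the displayed product.

**Theorem 2.** *Assume the UGC. For all fixed $2\le m\le n$ and $\varepsilon>0$ with $\psi(\tau)/m+\varepsilon<1$, it is NP-hard to approximate TEAM DECISION PROBLEM within ratio $\psi(\tau)/m+\varepsilon$.*

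**Proof:** Fix a rational $w\in(0,1)$ and put $\rho=w\sqrt{(m-1)/(n-1)}$. For each $a\in U_1$ and $b\in U_2$, define
$$Q^{ab}(u,u')=\frac1{mn}\Big(1+\rho\,\frac{m\mathbf 1\{u=a\}-1}{\sqrt{m-1}}\cdot\frac{n\mathbf 1\{u'=b\}-1}{\sqrt{n-1}}\Big).$$
The two fractions multiplying $\rho$ have mean 0 and variance 1 under the uniform distributions. Their product is at least $-\sqrt{(n-1)/(m-1)}$. So $Q^{ab}$ has full support, uniform marginals and maximal correlation $\rho$. Moreover,
$$Q^{ab}(a,b)=\frac{1+w(m-1)}{mn}\ge\frac wn .$$

Fix a small rational $\epsilon>0$. Given a unique game, consider the following experiment.

1. Choose a left vertex $i$ with probability proportional to its degree. Choose two independent uniform neighbors $j,j'$, and independent uniform actions $a,b$.
2. Draw $(x,x')$ from $(Q^{ab})^{\otimes R}$. Independently resample each coordinate of each string uniformly with probability $\epsilon$.
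3. Show $(j,x\circ\pi_{ij}^{-1})$ to the first decision maker and $(j',x'\circ\pi_{ij'}^{-1})$ to the second.
4. The team wins if they play $a$ and $b$, respectively.

Let $c(y_1,y_2,a,b)$ be the probability that the experiment generates this tuple. The table has polynomial size, and $J$ is the winning probability.

Suppose first that $L$ satisfies a $1-\delta$ fraction of the edges. Let each decision maker, on seeing a vertex and a string, play the coordinate of the string named by that vertex's label. If both sampled edges are satisfied, they play $x_{L(i)}$ and $x'_{L(i)}$. Hence
$$J^*\ge(1-2\delta)(1-\epsilon)^2\,\frac wn.\tag{12}$$

Suppose next that no labeling satisfies more than a $\delta$ fraction, and fix any policies. Let $S$ be the averaging operator for the resampling in step 2. Define
$$f_{ja}=S\,\mathbf 1\{\gamma_1(j,\cdot)=a\},\qquad F_{ia}(x)=\mathbf E_j\,f_{ja}(x\circ\pi_{ij}^{-1}).$$
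Define $g_{jb}$ and $G_{ib}$ in the same way from $\gamma_2$. Then
$$J=\mathbf E_{i,a,b}\,\mathbf E_{(Q^{ab})^{\otimes R}}[F_{ia}G_{ib}].$$
Take $h=\rho\sqrt{\ln n/\ln m}$ and $h'=\rho\sqrt{\ln m/\ln n}$, and let $\xi$ be given by the Fact. Call $i$ *good* if all the functions $F_{ia}$ and $G_{ib}$ have all influences at most $\xi$.

We have $\sum_a\mathbf EF_{ia}=\sum_b\mathbf EG_{ib}=1$, and $a,b$ are independent and uniform. By the Fact and Jensen's inequality, the winning probability given a good $i$ is at most
$$m^{-1/(1+h)}n^{-1/(1+h')}+\epsilon\le\frac{e^{2\rho\sqrt{\ln m\ln n}}}{mn}+\epsilon\le\frac{e^{w\tau}}{mn}+\epsilon .$$
The last step uses $(m-1)/(n-1)\le m/n$.

We now show that few vertices are bad. If $i$ is bad, give it a label $l$ at which one of its functions has influence above $\xi$. Influence is convex and at most 1. Therefore, for at least a $\xi/2$ fraction of the neighbors $j$, some $f_{ja}$ or $g_{jb}$ has influence at least $\xi/2$ at $\pi_{ij}(l)$.

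The influences of each $f_{ja}$ and each $g_{jb}$ sum to at most $\max_kk(1-\epsilon)^{2k}\le1/\epsilon$. So each $j$ has at most $2(m+n)/(\xi\epsilon)$ coordinates with such a large influence. Label $j$ by a uniformly chosen one, if there is any. The expected fraction of satisfied edges is at least
$$\mathbf{Prob}\{i\text{ is bad}\}\cdot\frac{\xi^2\epsilon}{4(m+n)},$$
and it cannot exceed $\delta$. Choosing $\delta\le\xi^2\epsilon^2/(4(m+n))$ makes the probability of a bad vertex at most $\epsilon$. Thus
$$J^*\le\frac{e^{w\tau}}{mn}+2\epsilon.\tag{13}$$

As $\epsilon,\delta\to0$, the ratio of (13) to (12) tends to $e^{w\tau}/(wm)$. Letting $w$ approach $\min\{1,1/\tau\}$ gives $\psi(\tau)/m$. ■

Let $\alpha(m,n)$ be the supremum of the ratios achievable in randomized polynomial time. Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Theorems 1 and 2 then show that, for all $2\le m\le n$,
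$$\alpha(m,n)=\frac1m+\Theta\Big(\sqrt{\frac{\ln m\ln n}{mn}}\Big).$$
Under the same assumptions, as $m\to\infty$,
$$\alpha(m,n)=\begin{cases}(2e+o(1))\dfrac{\ln m}{\sqrt{mn}}&\text{if }n\ll m\ln^2m\\[2mm] \dfrac{\psi(2/\sqrt s)+o(1)}m&\text{if }n\sim s\,m\ln^2m,\ s>0\text{ fixed}\\[2mm] \dfrac1m+(2+o(1))\sqrt{\dfrac{\ln m\ln n}{mn}}&\text{if }n\gg m\ln^2m.\end{cases}$$

## 5 Numerical example

The table evaluates (1) for $m=1000$.

| $n$ | $10^3$ | $10^4$ | $10^5$ | $10^6$ | $10^8$ |
|---|---|---|---|---|---|
| $\tau$ | 13.8 | 5.04 | 1.78 | 0.618 | 0.071 |
| $\psi(\tau)$ | 37.6 | 13.7 | 4.85 | 1.85 | 1.07 |

Theorem 2 has no asymptotic error term. Under the UGC, the last row is therefore an upper bound, up to rounding, on the factor by which the guarantee $1/m$ can be improved at these sizes. Theorem 1(b) attains $\psi(\tau)$ only in the limit of large $m$, and we do not claim that our algorithms reach the tabulated values.

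## 6 Conclusions

For two decision makers and nonnegative payoffs, we have improved the guarantee $1/m$ of [3] for every pair of action-set sizes $2\le m\le n$, using a randomized algorithm. Under the UGC, the gain is optimal up to an absolute constant, and its leading constant is optimal as $m\to\infty$. For fixed $m$ we determine the order $\sqrt{\ln n/n}$ of the gain, but not its leading constant.

The algorithm also applies to $k>2$ decision makers with action sets of sizes $2\le m_1\le\dots\le m_k$. Let the first $k-2$ act uniformly at random, and apply Theorem 1 to the averaged payoff of the last two. Since payoffs are nonnegative, averaging reduces the optimum by a factor of at most $m_1\cdots m_{k-2}$. The resulting ratio is $(1+c_1\tau)/(m_1\cdots m_{k-1})$, with $\tau$ evaluated at $(m_{k-1},m_k)$. We have not proved a matching hardness bound in that setting.
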